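# Asymptotic equivalence of an inertial penalty scheme and the constrained flow under uniform hypotheses. Applications to convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Nguyen proved weak ergodic convergence of an inertial forward-backward penalty scheme for the inclusion $0\in Tx:=Ax+Dx+N_M(x)$. Under uniform versions of their qualification and Fitzpatrick conditions, we show that the iterates are the sum of an almost-orbit of the semigroup generated by $-T$ and a remainder which tends to zero weakly, and strongly in average. Hence the scheme converges weakly, or strongly in average, for all starting points and starting indices exactly when all orbits do. The same equivalence holds for strong convergence in three cases: $A$ is a subdifferential; the interior of its domain meets $M$; or the penalty grows quadratically and the products of step sizes and penalty parameters stay away from zero. Two examples show that this last equivalence can fail if either uniformity assumption is omitted. For affine data both assumptions are automatic, so the averages converge strongly under the original hypotheses. For convex bilevel problems satisfying the uniform hypotheses, the iterates converge strongly when the constrained objective is symmetric about a point.

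**Keywords.** maximally monotone operator, penalty scheme, inertial algorithm, almost-orbit, strong convergence, convex bilevel optimization

**AMS subject classification.** 47H05, 47H20, 65K05, 90C25

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Let $\mathcal H$ be a real Hilbert space, $A$ a maximally monotone operator, $D$ a single-valued monotone operator and $M$ the set of zeros of a cocoercive operator $B$. Penalty methods solve

$$0\in Tx:=Ax+Dx+N_M(x) \tag{1.1}$$

by replacing the normal cone at step $n$ with $\beta_nB$. This approach was developed by Attouch and Czarnecki [5] in continuous time and carried over to forward-backward algorithms in [6, 10, 16].

Boţ and Nguyen [12] added an inertial term. Their main result, [12, Theorem 2.8], assumes that $D$ is cocoercive, that $A+N_M$ is maximally monotone, that (1.1) is solvable, and that a series involving the Fitzpatrick function of $B$ converges. For suitable parameters it yields weak convergence of weighted averages, and strong convergence of the iterates if $A$ is strongly monotone. More recently, Qu, Staudigl and Peypouquet [21] proved weak ergodic convergence of an inertial scheme with a Tikhonov term, for $D$ monotone and Lipschitz continuous. Under further conditions the Tikhonov term also produces strong convergence. For bilevel minimization, weak convergence without averaging is known under inf-compactness or under restrictions on the growth of the penalty parameters [9, 11, 12, 16].

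Much more is known about the constrained flow

$$\dot u(t)\in -Tu(t). \tag{1.2}$$

When $T$ has a zero, its orbits converge weakly if $T$ is demipositive, strongly in average if $T$ is odd, and strongly if $T$ is the subdifferential of an even function [7, 14]. Passty [19] showed that convergence properties of a flow pass to the proximal point algorithm with square summable steps. The almost-orbits of Miyadera and Kobayasi [17] are the standard tool for such transfers; see [20] for a survey, [2] for nonautonomous operators and [15] for forward-backward splitting.

These works compare an algorithm with the evolution equation that it discretizes. The penalty scheme discretizes an equation governed by $A+D+\beta_nB$, and we compare it with the limit equation (1.2). Its iterates need not belong to the domain of $T$. Moreover, since the parameters may vary irregularly, no bound on its discrete velocity is available.

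We assume that the two hypotheses of [12] hold uniformly on bounded sets, in the sense of Hypotheses 2.3. The Attouch–Brézis qualification and the usual growth conditions on the penalty give this uniformity. Our results are the following.

- Under the uniform hypotheses, the iterates decompose as $x_n=u_n+r_n$, where $(u_n)$ is an almost-orbit of (1.2), $r_n\rightharpoonup0$, and the averages of $(r_n)$ tend to zero in norm. In the three cases listed in Theorem 2.9, which include $A=\partial f$, one has $\|r_n\|\to0$.
- Under the same hypotheses, weak convergence of all runs of the scheme is equivalent to weak convergence of all orbits. The same is true of strong convergence in average and, in the three cases, of strong convergence (Theorem 2.10).
- For affine data, the weak ergodic convergence in [12, Theorem 2.8] is strong, with no further assumption (Corollary 2.11).
- Neither uniformity assumption can be omitted from the result on strong convergence (Example 2.12).

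Outside the three cases we do not decide whether $\|r_n\|\to0$. Along the way, Proposition 2.6 recovers [12, Theorem 2.8] without uniformity, without cocoercivity of $D$, and for a wider range of parameters. Section 3 deals with bilevel minimization.

### 1.2 Notations and preliminaries

We write $\operatorname{Gr}$, $\operatorname{Dom}$, $\operatorname{Ran}$ and $\operatorname{Zer}$ for the graph, domain, range and set of zeros of an operator. For a nonempty closed convex set $M$, the symbols $\delta_M$, $\sigma_M$, $d_M$ and $N_M$ denote its indicator function, support function, distance function and normal cone. An operator $B$ is *$\mu$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2$ for all $x,y$. Its *Fitzpatrick function* is

$$\varphi_B(u,q)=\sup_{x\in\mathcal H}\{\langle u,Bx\rangle+\langle x,q\rangle-\langle x,Bx\rangle\}.$$

We use the following facts about a maximally monotone operator $A$ (see [8]). The resolvent $J_A=(\mathrm{Id}+A)^{-1}$ is firmly nonexpansive. The set $\overline{\operatorname{Dom}A}$ is convex, $A$ is locally bounded on the interior of its domain, and $\operatorname{Gr}A$ is sequentially closed in the weak-strong topology. Adding a continuous monotone operator with full domain preserves maximality.

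Let $T$ be maximally monotone and let $T^0u$ be the element of least norm in $Tu$. By [13, Théorème 3.1], each $\xi\in\operatorname{Dom}T$ is the initial value of a unique Lipschitz solution $u(t)=S(t)\xi$ of (1.2). This solution stays in $\operatorname{Dom}T$, satisfies $\dot u=-T^0u$ almost everywhere, and $t\mapsto\|T^0u(t)\|$ is nonincreasing. The maps $S(t)$ are nonexpansive, fix the zeros of $T$ and extend to $\overline{\operatorname{Dom}T}$. The curves $S(\cdot)\xi$ with $\xi\in\overline{\operatorname{Dom}T}$ are called *orbits*.

The operator $T$ is *demipositive* if it has a zero $z$ with the following property: whenever $u_k\rightharpoonup u$, the vectors $y_k\in Tu_k$ are bounded and $\langle y_k,u_k-z\rangle\to0$, one has $u\in\operatorname{Zer}T$.

**Theorem 1.1** (Bruck [14], Baillon [7]). *Let $T$ be maximally monotone with $\operatorname{Zer}T\neq\varnothing$.*

(i) *If $T$ is demipositive, in particular if it is the subdifferential of a proper, convex and lower semicontinuous function, then all orbits converge weakly.*

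(ii) *If $T$ is the subdifferential of an even such function, then all orbits converge strongly.*

(iii) *If $T$ is odd, then $t^{-1}\int_0^tS(s)\xi\,ds$ converges strongly for every $\xi\in\overline{\operatorname{Dom}T}$.*

**Definition 1.2.** Let $t_n\uparrow+\infty$. A sequence $(u_n)$ in $\mathcal H$ is an *almost-orbit* along $(t_n)$ if for every $\epsilon>0$ there are an index $k$ and a point $\xi\in\operatorname{Dom}T$ such that

$$\sup_{n\ge k}\|u_n-S(t_n-t_k)\xi\|\le\epsilon.$$

By nonexpansiveness, this is equivalent to $\lim_k\sup_{n\ge k}\|u_n-S(t_n-t_k)Pu_k\|=0$, where $P$ is the projection onto $\overline{\operatorname{Dom}T}$. It is thus the sequential form of the notion in [17].

We also need two standard lemmas (see [8, 20]).

**Lemma 1.3** (Opial–Passty). *Let $Z\subseteq\mathcal H$ be nonempty and let $\lim_n\|x_n-z\|$ exist for all $z\in Z$. Let $(z_n)$ be the averages of $(x_n)$ with respect to positive nonsummable weights. If all weak sequential cluster points of $(z_n)$ lie in $Z$, then $(z_n)$ converges weakly to a point of $Z$.*

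**Lemma 1.4.** *Let nonnegative sequences satisfy $E_{n+1}+a_n\le(1+c_n)E_n+e_n$, with $(c_n),(e_n)\in\ell^1$. Then $(E_n)$ converges, $(a_n)\in\ell^1$, and*

$$\sup_{m\ge n}E_m\le\exp\Big(\sum_kc_k\Big)\Big(E_n+\sum_{k\ge n}e_k\Big).$$

## 2 The general monotone inclusion problem

**Problem 2.1.** *Let $A\colon\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, $D\colon\mathcal H\to\mathcal H$ monotone and $L$-Lipschitz continuous, and $B\colon\mathcal H\to\mathcal H$ $\mu$-cocoercive, with $\mu>0$ and $M:=\operatorname{Zer}B\ne\varnothing$. Find a zero of $T:=A+D+N_M$.*

We study the iteration of [12], allowing it to start at any index.

**Algorithm 2.2.** *Let $(\lambda_n)_{n\ge1}$ and $(\beta_n)_{n\ge1}$ be positive sequences and $(\alpha_n)_{n\ge1}$ a real sequence such that*

(C$_1$) $(\lambda_n)\in\ell^2\setminus\ell^1$;

(C$_2$) $0\le\alpha_n\le\alpha<1/3$ *for all $n$;*

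(C$_3$) $\Lambda:=\sup_n\lambda_n\beta_n<2\mu(1-3\alpha)$.

*Choose $N\ge1$ and $x_{N-1},x_N\in\mathcal H$, and for $n\ge N$ put*

$$x_{n+1}:=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big).$$

We call each such sequence a *run*. The parameters of [12, Theorem 2.8] satisfy (C$_1$)–(C$_3$), since condition (C$_4$) there forces $\Lambda<\mu(1-3\alpha)$.

Inertia changes the time scale of the scheme. Using the series of Attouch and Cabot [3], we define

$$\kappa_n:=\sum_{i\ge n}\alpha_n\alpha_{n+1}\cdots\alpha_i,\qquad s_n:=(1+\kappa_{n+1})\lambda_n,\qquad t_n:=\sum_{k<n}s_k.$$

Then

$$\kappa_n=\alpha_n(1+\kappa_{n+1}),\qquad 0\le\kappa_n\le\kappa:=\frac{\alpha}{1-\alpha}<\frac12,\qquad \lambda_n\le s_n\le\frac{\lambda_n}{1-\alpha}.$$

Almost-orbits are taken along $(t_n)$, and *averages* use the weights $s_n$. In particular, the averages of a run are

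$$z_n:=\frac{\sum_{k=N}^ns_kx_k}{\sum_{k=N}^ns_k}.$$

If $(\alpha_n)$ converges, as it does in [12], then $s_n/\lambda_n$ has a positive limit. For a bounded sequence, our averages then differ from those with weights $\lambda_n$ by a sequence tending to zero in norm.

To state the hypotheses, put

$$b(x):=\inf_{u\in M}\langle Bx,x-u\rangle\ge\mu\|Bx\|^2.$$

For $p\in\operatorname{Ran}N_M$, let

$$G_n(p):=\lambda_n\beta_n\Big[\sup_{u\in M}\varphi_B\Big(u,\frac p{\beta_n}\Big)-\sigma_M\Big(\frac p{\beta_n}\Big)\Big]
=\lambda_n\sup_{x\in\mathcal H}\big[\langle p,x\rangle-\sigma_M(p)-\beta_nb(x)\big]\ge0. \tag{2.1}$$

For $R>0$, let

$$\bar G_n(R):=\sup_{p\in\operatorname{Ran}N_M,\ \|p\|\le R}G_n(p)=\lambda_n\sup_{x\in\mathcal H}\big[R\,d_M(x)-\beta_nb(x)\big]. \tag{2.2}$$

**Hypotheses 2.3.** *The hypotheses of [12] are:*

(H$_1$) *$A+N_M$ is maximally monotone and $\operatorname{Zer}T\ne\varnothing$;*

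(H$_2$) *$\sum_nG_n(p)<+\infty$ for every $p\in\operatorname{Ran}N_M$.*

*The uniformity assumptions are:*

(U$_1$) *for every $R>0$ there is $c_R$ such that, whenever $y\in(A+N_M)u$ and $\|u\|\le R$, one can write $y=v+p$ with $v\in Au$, $p\in N_M(u)$ and $\|p\|\le c_R(1+\|y\|)$;*

(U$_2$) *$\sum_n\bar G_n(R)<+\infty$ for every $R>0$.*

Under (H$_1$) the operator $T$ is maximally monotone, and (U$_2$) implies (H$_2$). The next lemma shows that the usual ways of verifying (H$_1$) and (H$_2$) also give uniformity.

**Lemma 2.4.** *Assume* (H$_1$).

(i) *Let $\mathcal D=\operatorname{Dom}A$, or let $A=\partial f$ and $\mathcal D=\operatorname{Dom}f$ with $f$ proper, convex and lower semicontinuous. If $V:=\mathbb R_+(\mathcal D-M)$ is a closed linear subspace, then* (U$_1$) *holds.*

(ii) *If $\operatorname{Gr}A$ and $M$ are affine subspaces, then* (U$_1$) *holds.*

(iii) *If $b\ge\psi\circ d_M$, then $\bar G_n(R)\le\lambda_n\beta_n\psi^*(R/\beta_n)$, where $\psi^*(s):=\sup_{r\ge0}(rs-\psi(r))$. In particular, $b\ge c\,d_M^2$ with $c>0$ gives $\bar G_n(R)\le R^2\lambda_n/(4c\beta_n)$.*

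(iv) *If $B$ is affine, then* (H$_2$) *implies* (U$_2$).

*Proof.* (i) Since $\mathcal D\cap M\neq\varnothing$, both $\mathcal D-\mathcal D$ and $M-M$ lie in $V$. Hence $N_M(u)$ and, by maximality, $Au$ are invariant under translations from $V^\perp$. In a decomposition $y=v+p$ we may therefore take $p\in V$. For $a\in\mathcal D$ and $m\in M$,

$$\langle p,m-a\rangle\le\langle p,u-a\rangle=\langle y,u-a\rangle+\langle v,a-u\rangle.$$

The last term is at most $\langle a^*,a-u\rangle$ with $a^*\in Aa$ in the first case, and at most $f(a)-f(u)$ in the second. For fixed $a$, both are bounded above on $\|u\|\le R$. Thus the family of vectors $p/(1+\|y\|)$ is bounded above on each element of $-V=V$. The uniform boundedness principle gives (U$_1$).

(ii) After translations, $\operatorname{Gr}A$ and $M$ are closed linear subspaces. The map $(u,v,p)\mapsto(u,v+p)$ sends the closed subspace $\{(u,v,p):v\in Au,\ u\in M,\ p\in M^\perp\}$ onto $\operatorname{Gr}(A+N_M)$, which is closed by (H$_1$). The open mapping theorem gives (U$_1$).

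(iii) This follows from (2.2).

(iv) We may assume that $B$ is linear and $M\neq\mathcal H$. Since $b$ is finite, $Bx\perp M$ and $b(x)=\langle Bx,x\rangle$. For $p\in M^\perp=\operatorname{Ran}N_M$ we obtain $G_n(p)=(\lambda_n/\beta_n)b^*(p)$, where the conjugate $b^*$ is $2$-homogeneous and positive away from zero. By (H$_2$), $\sum_n\lambda_n/\beta_n<+\infty$ and $b^*$ is finite on $M^\perp$. Being convex and lower semicontinuous, $b^*$ is continuous on $M^\perp$, so $b^*(p)\le C\|p\|^2$ there. ☐

For a run we write $\Delta_n:=x_n-x_{n-1}$. There are $v_{n+1}\in Ax_{n+1}$ such that

$$\Delta_{n+1}-\alpha_n\Delta_n=-\lambda_nw_n,\qquad w_n:=v_{n+1}+Dx_n+\beta_nBx_n. \tag{2.3}$$

The points $X_n:=x_n+\kappa_n\Delta_n$ satisfy $X_{n+1}-X_n=-s_nw_n$. Let $X(t)$ be the piecewise affine curve with $X(t_n)=X_n$. Since $1-2\kappa=(1-3\alpha)/(1-\alpha)$, condition (C$_3$) allows us to fix $\varepsilon\in(0,1/3)$ with

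$$\frac{\Lambda}{2\mu(1-\alpha)(1-2\varepsilon)}+3\varepsilon\le1-2\kappa. \tag{2.4}$$

We put $\nu:=\kappa(1-\kappa)+\varepsilon$.

The following estimate compares a run with either a fixed or a moving point. For fixed points it adapts [12, Lemma 2.4]. Comparing an interpolant with an exact solution is a familiar device in the error analysis of the implicit Euler method [18].

**Lemma 2.5.** *There is a constant $C$, depending only on the parameters, $\mu$ and $L$, with the following property. Consider a run, an index $n\ge N$ and a Lipschitz curve $u\colon[t_n,t_{n+1}]\to\mathcal H$. Suppose that for almost every $t$ we are given $y=v+Du+p$ with*

$$v\in Au,\qquad p\in N_M(u),\qquad \|y\|\le R,\qquad\|p\|\le R,\qquad G_n(p/\varepsilon)\le\gamma_n.$$

*Assume one of the following:*

(I) *$u,v,p$ are constant; put $I_n:=2s_n\big(\langle v_{n+1}-v,x_{n+1}-u\rangle+\langle y,x_n-u\rangle\big)$;*

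(II) *$\dot u=-y$ almost everywhere; put $I_n:=0$.*

*Then $E_k:=\|X_k-u(t_k)\|^2+\nu\|\Delta_k\|^2$ satisfies*

$$E_{n+1}+\varepsilon\|\Delta_{n+1}\|^2+\varepsilon\lambda_n\beta_nb(x_n)+I_n\le(1+C\lambda_n^2)E_n+CR^2\lambda_n^2+\gamma_n. \tag{2.5}$$

*Proof.* Integrating the derivative of $\|X-u\|^2-\|X-x_{n+1}\|^2$ gives

$$\|X_{n+1}-u(t_{n+1})\|^2-\|X_n-u(t_n)\|^2
=Q_n-2\int_{t_n}^{t_{n+1}}\big[\langle w_n,x_{n+1}-u\rangle+\langle\dot u,X-u\rangle\big]dt, \tag{2.6}$$

where $Q_n:=\kappa_{n+1}^2\|\Delta_{n+1}\|^2-\|\Delta_{n+1}-\kappa_n\Delta_n\|^2$. We have

$$\|\Delta_{n+1}-\kappa_n\Delta_n\|^2\ge(1-\kappa_n)\|\Delta_{n+1}\|^2-\kappa_n(1-\kappa_n)\|\Delta_n\|^2.$$

As $\kappa_n,\kappa_{n+1}\le\kappa<1/2$, it follows that

$$Q_n\le(\kappa^2+\kappa-1)\|\Delta_{n+1}\|^2+\kappa(1-\kappa)\|\Delta_n\|^2. \tag{2.7}$$

The integrand in (2.6) equals

$$\langle w_n-y,x_{n+1}-u\rangle+
\begin{cases}\langle y,\Delta_{n+1}\rangle+\langle y,x_n-u\rangle&\text{in case (I)},\\ \langle y,x_{n+1}-X\rangle&\text{in case (II)}.\end{cases} \tag{2.8}$$

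Both $\|\Delta_{n+1}\|$ and $\|x_{n+1}-X\|$ are at most $\|\Delta_n\|+\|\Delta_{n+1}\|$.

From (2.1) and $\sigma_M(p)=\langle p,u\rangle$ we get

$$\langle p,x_n-u\rangle\le\varepsilon\beta_nb(x_n)+\varepsilon\gamma_n/\lambda_n.$$

Young's inequality and $b\ge\mu\|B\cdot\|^2$ give

$$\langle Bx_n,x_{n+1}-u\rangle\ge b(x_n)-\|Bx_n\|\|\Delta_{n+1}\|\ge2\varepsilon b(x_n)-\frac{\|\Delta_{n+1}\|^2}{4\mu(1-2\varepsilon)}.$$

Since $D$ is monotone and Lipschitz continuous, these two bounds imply

$$\begin{aligned}\langle w_n-y,x_{n+1}-u\rangle\ge{}&\langle v_{n+1}-v,x_{n+1}-u\rangle+\varepsilon\beta_nb(x_n)-\frac{\beta_n\|\Delta_{n+1}\|^2}{4\mu(1-2\varepsilon)}\\&-\big(L\|x_n-u\|+R\big)\|\Delta_{n+1}\|-\frac{\varepsilon\gamma_n}{\lambda_n}.\end{aligned} \tag{2.9}$$

The first term on the right is nonnegative, and we discard it in case (II).

Because $\kappa^2\le\nu$, we have $\|x_n-u(t)\|\le2\sqrt{E_n}+Rs_n$. Young's inequality then yields

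$$2s_n\big[(L\|x_n-u\|+2R)\|\Delta_{n+1}\|+R\|\Delta_n\|\big]\le\varepsilon\|\Delta_n\|^2+\varepsilon\|\Delta_{n+1}\|^2+C\lambda_n^2(E_n+R^2).$$

Insert this and (2.7)–(2.9) into (2.6), and add $\nu(\|\Delta_{n+1}\|^2-\|\Delta_n\|^2)$ to both sides. The terms in $\|\Delta_n\|^2$ on the right cancel. By (2.4), the coefficient of $\|\Delta_{n+1}\|^2$ is at most $-\varepsilon$. Since $\lambda_n\le s_n$ and $2\varepsilon s_n\le\lambda_n$, we obtain (2.5). ☐

Part (iii) of the next proposition contains [12, Theorem 2.8].

**Proposition 2.6.** *Assume* (H$_1$) *and* (H$_2$), *and let $(x_n)$ be a run.*

(i) *The series $\sum_n\|\Delta_n\|^2$ and $\sum_n\lambda_n\beta_nb(x_n)$ converge. If $0=v+Dz+p$ with $v\in Az$ and $p\in N_M(z)$, then $\lim_n\|x_n-z\|$ exists and $\sum_n\lambda_n\langle v_{n+1}-v,x_{n+1}-z\rangle<+\infty$.*

(ii) *For every $(u,y)\in\operatorname{Gr}T$ there is a sequence $e_n\to0$ such that*

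$$\|x_m-u\|^2+2\sum_{k=n}^{m-1}s_k\langle y,x_k-u\rangle\le\|x_n-u\|^2+e_n\qquad\forall m\ge n\ge N. \tag{2.10}$$

(iii) *The averages $(z_n)$ converge weakly to a zero of $T$. If $A$ is strongly monotone, then $(x_n)$ converges strongly to it.*

(iv) *If* (U$_1$) *and* (U$_2$) *also hold, then one sequence $(e_n)$ serves in (2.10) for all $(u,y)$ in a given bounded subset of $\operatorname{Gr}T$. Moreover, $\sum_n\lambda_nd_M(x_n)<+\infty$.*

*Proof.* (i) Apply case (I) of Lemma 2.5 with $u=z$, $y=0$ and $\gamma_n=G_n(p/\varepsilon)$, followed by Lemma 1.4. This gives the three series and the convergence of $(E_n)$. As $\Delta_n\to0$, the sequence $(\|x_n-z\|)$ converges as well.

(ii) The run is bounded by (i). In case (I), the sequence $(E_k)$ is therefore bounded, and $|E_k-\|x_k-u\|^2|\le C\|\Delta_k\|$. Summing (2.5) from $n$ to $m-1$ gives (2.10).

(iii) Take $n=N$ in (2.10) and divide by $t_m-t_N$. Every weak cluster point $\bar z$ of $(z_n)$ then satisfies $\langle y,\bar z-u\rangle\le0$ for all $(u,y)\in\operatorname{Gr}T$. By maximality $\bar z\in\operatorname{Zer}T$, and Lemma 1.3 applies. If $A$ is strongly monotone, (i) gives $\sum_n\lambda_n\|x_{n+1}-z\|^2<+\infty$, so $\lim_n\|x_n-z\|=0$.

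(iv) On a bounded subset of $\operatorname{Gr}T$, assumption (U$_1$) provides decompositions with $\|y\|,\|p\|\le R$ for a common $R$. The proof of (ii) is then uniform if we take $\gamma_k=\bar G_k(R/\varepsilon)$. Finally, (2.2) gives $\lambda_nd_M(x_n)\le\bar G_n(1)+\lambda_n\beta_nb(x_n)$. ☐

In the next two lemmas we assume (H$_1$), (U$_1$) and (U$_2$), and fix $z\in\operatorname{Zer}T$ and $\rho>0$. The sets

$$Z_R:=\{u\in\operatorname{Dom}T:\ \|u-z\|\le\rho,\ \|T^0u\|\le R\}$$

contain $z$, increase with $R$ and are invariant under $S(t)$. By (U$_1$), there is $c_0\ge1$ such that every $y\in Tu$ with $\|u-z\|\le\rho$ can be written as

$$y=v+Du+p,\qquad v\in Au,\quad p\in N_M(u),\quad\|p\|\le c_0(1+\|y\|). \tag{2.11}$$

**Lemma 2.7.** *For $R>0$ put $R':=c_0(1+R)$.*

(i) *There is a constant $C$ such that, for every run, $n\ge N$, $R>0$ and $\xi\in Z_R$,*

$$\sup_{m\ge n}\|x_m-S(t_m-t_n)\xi\|^2\le C\Big(\|x_n-\xi\|^2+\|\Delta_n\|^2+\sum_{k\ge n}\big[R'^2\lambda_k^2+\bar G_k(R'/\varepsilon)\big]\Big). \tag{2.12}$$

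(ii) *For each run and each $R>0$ there is a sequence $e_n(R)\to0$ such that*

$$\|x_m-S(t_m-t_n)\xi\|^2\le\|x_n-\xi\|^2+e_n(R)\qquad\forall\xi\in Z_R,\ \forall m\ge n\ge N. \tag{2.13}$$

*Proof.* The curve $u(t)=S(t-t_n)\xi$ stays in $Z_R$. By (2.11), case (II) of Lemma 2.5 applies on every interval $[t_k,t_{k+1}]$ with $k\ge n$, with the bound $R'$ and with $\gamma_k=\bar G_k(R'/\varepsilon)$.

Part (i) follows from Lemma 1.4, because $\|x_m-u(t_m)\|^2\le4E_m$ and $E_n\le2\|x_n-\xi\|^2+2\|\Delta_n\|^2$.

For a fixed run, $E_k$ is bounded and $|E_k-\|x_k-u(t_k)\|^2|\le C\|\Delta_k\|$, uniformly in $n$ and $\xi$. Summing (2.5) gives (ii). ☐

**Lemma 2.8.** *There is a constant $C$ with the following property. If $\|x-z\|\le\rho$ and $0<\eta\le1$, then $u:=J_{\eta T}x$ belongs to $Z_{\rho/\eta}$, $\|x-u\|\le\rho$, and some $v\in Au$ satisfies $\eta\|v\|\le C$ and*

$$\|x-u\|^2\le C\big(d_M(x)+\eta\big)+\eta\langle v,x-u\rangle. \tag{2.14}$$

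*Moreover, $\overline{\operatorname{Dom}T}=M\cap\overline{\operatorname{Dom}A}$.*

*Proof.* Firm nonexpansiveness gives $\|u-z\|^2+\|x-u\|^2\le\rho^2$, which proves the first two assertions. Decompose $(x-u)/\eta$ as in (2.11). Then $\eta p$ and $\eta v$ are bounded independently of $x$ and $\eta$. Take the inner product with $\eta(x-u)$ and use $\langle p,x-u\rangle\le\|p\|d_M(x)$ to obtain (2.14).

Let $x\in M\cap\overline{\operatorname{Dom}A}$, and apply what we have proved with a radius $\rho\ge\|x-z\|$. For every $(a,a^*)\in\operatorname{Gr}A$, monotonicity gives

$$\eta\langle v,x-u\rangle\le C\|x-a\|+\eta\langle a^*,a-u\rangle.$$

Hence $\limsup_{\eta\downarrow0}\|x-J_{\eta T}x\|^2\le C\|x-a\|$. Letting $a\to x$ shows that $x\in\overline{\operatorname{Dom}T}$. The opposite inclusion is clear. ☐

Estimate (2.13) is not uniform in $R$, so it does not by itself make a run an almost-orbit. The main theorem overcomes this by using the orbits that come asymptotically closest to the run.

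**Theorem 2.9.** *Assume* (H$_1$), (U$_1$) *and* (U$_2$). *Every run of Algorithm 2.2 can be written as $x_n=u_n+r_n$, where $(u_n)$ is an almost-orbit of (1.2) contained in $\operatorname{Dom}T$, and the following statements hold.*

(i) *The averages of $(r_n)$ converge strongly to $0$.*

(ii) *The sequence $(r_n)$ converges weakly to $0$.*

(iii) *One has $\|r_n\|\to0$, so that the run is itself an almost-orbit, in each of these cases:*

- (a) *$A=\partial f$ for a proper, convex and lower semicontinuous function $f$;*
- (b) *$M\cap\operatorname{int}\operatorname{Dom}A\ne\varnothing$;*
- (c) *$b\ge c\,d_M^2$ for some $c>0$, and $\liminf_n\lambda_n\beta_n>0$.*

*Proof.* Translate the data so that $z=0$ is a zero of $T$, and take $\rho>\sup_n\|x_n\|$. By Proposition 2.6, $(\|x_n\|)$ converges.

*Construction of $(u_n)$.* By (2.13) and the invariance of $Z_R$,

$$\operatorname{dist}(x_m,Z_R)^2\le\operatorname{dist}(x_n,Z_R)^2+e_n(R)\qquad\forall m\ge n.$$

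Thus $\ell_R:=\lim_n\operatorname{dist}(x_n,Z_R)$ exists. Put $\ell:=\inf_{R>0}\ell_R$.

Call a sequence $(q_n)$ with $\|q_n\|\le\rho$ *regular* if $\lim_{\eta\downarrow0}\limsup_n\|q_n-J_{\eta T}q_n\|=0$. Since $J_{\eta T}q_n\in Z_{\rho/\eta}$, every regular sequence satisfies

$$\liminf_{n\to\infty}\ \inf_{k\ge n}\|x_k-q_n\|\ge\ell. \tag{2.15}$$

Every sequence in the convex hull of a fixed $Z_R$ is regular. Indeed, let $q$ be a convex combination of points $\xi_i\in Z_R$ and put $u=J_{\eta T}q$. Monotonicity gives

$$\eta^{-1}\langle q-u,\xi_i-u\rangle\le\langle T^0\xi_i,\xi_i-u\rangle\le2R\rho,$$

and taking the convex combination yields $\|q-u\|^2\le2R\rho\eta$.

For each $j\ge1$ choose $R_j$, an index $n_j$ and a point $\xi_j\in Z_{R_j}$ with

$$\|x_{n_j}-\xi_j\|^2+e_{n_j}(R_j)\le\ell^2+4^{-j}.$$

For $n\ge n_j$ put $u_n^j:=S(t_n-t_{n_j})\xi_j$. By (2.13), $\|x_n-u_n^j\|^2\le\ell^2+4^{-j}$. The midpoints $q_n=(u_n^j+u_n^{j+1})/2$ form a regular sequence, and

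$$\|u_n^j-u_n^{j+1}\|^2=2\|x_n-u_n^j\|^2+2\|x_n-u_n^{j+1}\|^2-4\|x_n-q_n\|^2.$$

By (2.15), the upper limit of this expression is less than $4^{1-j}$. Hence there are strictly increasing indices $m_j\ge\max\{n_j,n_{j+1}\}$ such that $\|u_n^j-u_n^{j+1}\|\le2^{1-j}$ for $n\ge m_j$.

Define $u_n:=0$ for $n<m_1$ and $u_n:=u_n^{j+1}$ for $m_j\le n<m_{j+1}$. Then

$$\|u_n-u_n^j\|\le2^{2-j}\qquad\forall n\ge m_j. \tag{2.16}$$

So $(u_n)$ is an almost-orbit, and $r_n:=x_n-u_n$ satisfies

$$\limsup_n\|r_n\|\le\ell. \tag{2.17}$$

For $\delta>0$ let

$$\omega(\delta):=\limsup_n\ \sup\{\|u_k-u_n\|:\ |t_k-t_n|\le2\delta\}.$$

By (2.16), $\omega(\delta)\le2^{3-j}+2R_j\delta$ for every $j$. Hence $\omega(\delta)\to0$ as $\delta\downarrow0$.

(i) Fix $\delta>0$ and consider the windows $W_n:=\{k\ge n:t_k-t_n<\delta\}$. Each has total weight between $\delta$ and $\delta+\sup_ks_k$. Let $\bar x_n$ and $\bar r_n$ be the weighted means of $x_k$ and $r_k$ over $W_n$.

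The sequence $(\bar x_n)$ is regular. To see this, fix $\eta\in(0,1]$ and apply (2.10) on $W_n$ with $u=J_{\eta T}\bar x_n$ and $y=(\bar x_n-u)/\eta$. These pairs lie in a bounded subset of $\operatorname{Gr}T$, so Proposition 2.6(iv) gives

$$\limsup_n\|\bar x_n-J_{\eta T}\bar x_n\|^2\le2\rho^2\eta/\delta.$$

Now use the variance identity

$$\|\bar x_n-u_n\|^2=\frac{\sum_{k\in W_n}s_k\big(\|x_k-u_n\|^2-\|x_k-\bar x_n\|^2\big)}{\sum_{k\in W_n}s_k}.$$

By (2.15) and (2.17), its upper limit is at most $(\ell+\omega(\delta))^2-\ell^2$. Consequently

$$\theta(\delta):=\limsup_n\|\bar r_n\|\le\sqrt{(\ell+\omega(\delta))^2-\ell^2}+\omega(\delta)\longrightarrow0\qquad(\delta\downarrow0). \tag{2.18}$$

Partition the indices $k\ge N$ into consecutive windows. An incomplete last window has bounded weight, whereas the total weight tends to infinity. The norms of the averages of $(r_n)$ therefore have upper limit at most $\theta(\delta)$. Letting $\delta\downarrow0$ proves (i).

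(ii) Fix $(u,y)\in\operatorname{Gr}T$. Expand the squares in (2.10) and use the convergence of $(\|x_n\|)$. This gives a constant $C_u$ such that

$$\langle x_n-x_m,u\rangle\le C_u(t_m-t_n)+o(1)$$

as $n\to\infty$, uniformly in $m\ge n$. Hence, for $0\le t_m-t_n\le2\delta$,

$$\langle r_n-r_m,u\rangle\le2C_u\delta+\|u\|\omega(\delta)+o(1).$$

Averaging over $m\in W_n$ bounds $\langle r_n,u\rangle$ from above. For a bound from below, take $m$ large, choose $n'$ with $\delta\le t_m-t_{n'}\le2\delta$, and average over $n\in W_{n'}$. Together these give

$$\limsup_n|\langle r_n,u\rangle|\le2C_u\delta+\|u\|\big(\omega(\delta)+\theta(\delta)\big).$$

Let $\delta\downarrow0$. Since $(r_n)$ is bounded, we conclude that

$$\langle r_n,u\rangle\to0\qquad\forall u\in\overline{\operatorname{Dom}T}. \tag{2.19}$$

Suppose that $x_n\rightharpoonup x$ and $u_n\rightharpoonup\bar u$ along a sequence of indices tending to infinity. It suffices to prove $x=\bar u$. We have $x\in\overline{\operatorname{Dom}A}$ and $\bar u\in\overline{\operatorname{Dom}T}$, so (2.19) yields

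$$\langle x-\bar u,\bar u\rangle=0. \tag{2.20}$$

If $x\in M$, then $x\in\overline{\operatorname{Dom}T}$ by Lemma 2.8. In that case (2.19) also gives $\langle x-\bar u,x\rangle=0$, and $x=\bar u$.

For the general case put $c_k:=\lambda_k(1+\beta_k)$. Proposition 2.6, the boundedness of the run and the inequality $\|Bx_k\|\le d_M(x_k)/\mu$ show that $\sum_kc_k\|Bx_k\|^2<+\infty$. Define

$$\epsilon_n:=\Big(\frac1n+\sum_{k\ge n}c_k\|Bx_k\|^2\Big)^{1/2}.$$

Since $\sum_kc_k=+\infty$, there is a first index $n^+\ge n$ with $\|Bx_{n^+}\|^2\le\epsilon_n$. By its minimality, $\sum_{k=n}^{n^+-1}c_k\le\epsilon_n\to0$. In particular $t_{n^+}-t_n\to0$, and so $u_{n^+}-u_n\to0$.

Along the chosen indices, every weak cluster point of $(x_{n^+})$ lies in $M$, because $Bx_{n^+}\to0$. By the case already treated, $x_{n^+}\rightharpoonup\bar u$.

Let $a\in\operatorname{Dom}A$. Identity (2.6) for the constant curve $a$ and the monotonicity of $A$ give

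$$\|X_{k+1}-a\|^2-\|X_k-a\|^2\le C_ac_k+\|\Delta_{k+1}\|^2.$$

Sum from $n$ to $n^+-1$. As $X_k-x_k\to0$ and $(\|x_k\|)$ converges, we obtain $\langle x-\bar u,a\rangle\le0$ in the limit. This extends to $a\in\overline{\operatorname{Dom}A}$, and in particular to $a=x$. Together with (2.20), it gives $\|x-\bar u\|^2\le0$.

(iii) By (2.17), it is enough to prove $\ell=0$.

*Case (a).* Write $0=v_0+D0+p$ with $v_0\in\partial f(0)$ and $p\in N_M(0)$. By Proposition 2.6 and (C$_1$), along some subsequence

$$\langle v_{n+1}-v_0,x_{n+1}\rangle+d_M(x_n)\to0.$$

Along it $d_M(x_{n+1})\to0$, and $f(x_{n+1})\le f(0)+\langle v_{n+1},x_{n+1}\rangle$ is bounded above. Apply (2.14) with $x=x_{n+1}$. We have $\langle v,x-u\rangle\le f(x)-f(u)$, and $f$ is bounded below on bounded sets. Hence $\ell^2\le\ell_{\rho/\eta}^2\le C\eta$ for all $\eta\in(0,1]$, with $C$ independent of $\eta$.

In the other two cases we use the following consequence of (2.14) and the monotonicity of $A$:

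$$\|x_{n+1}-J_{\eta T}x_{n+1}\|^2\le C\big(d_M(x_{n+1})+\eta(1+\|v_{n+1}\|)\big). \tag{2.21}$$

*Case (b).* Take $a\in M\cap\operatorname{int}\operatorname{Dom}A$ and $a^*\in Aa$. The operator $A$ has nonempty and uniformly bounded values on a closed ball with centre $a$ and some radius $\varsigma>0$. Testing monotonicity against the points of this ball gives

$$\langle v_{k+1}-a^*,x_{k+1}-a\rangle\ge\varsigma\|v_{k+1}\|-C.$$

Sum (2.5) in case (I) with $u=a$, $v=a^*$ and $p=0$. The partial sums of $(I_k)$ are bounded above, so for some $C'>0$

$$\sum_{k=N}^ns_k\|v_{k+1}\|\le C'\sum_{k=N}^ns_k\qquad\forall n\ge N.$$

The indices with $\|v_{k+1}\|\le2C'$ thus have infinite total weight. Since $\sum_ks_kd_M(x_k)<+\infty$, they contain a subsequence along which $d_M(x_k)\to0$. Now (2.21) gives $\ell^2\le C\eta$ for all $\eta\in(0,1]$.

*Case (c).* Proposition 2.6(i) gives $d_M(x_n)\to0$, and Lemma 2.4(iii) gives $\bar G_k(R)\le CR^2\lambda_k^2$. From (2.3) and Proposition 2.6(i) we also get

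$$\sum_n\lambda_n^2(1+\|v_{n+1}\|)^2<+\infty.$$

Put $\delta_n:=(\sum_{k\ge n}\lambda_k^2)^{1/2}$. Every tail of the series $\sum_n\lambda_n^2/\delta_n^2$ is at least $1$, so this series diverges. Consequently $\delta_n(1+\|v_{n+1}\|)\to0$ along a subsequence. On this subsequence set

$$\eta_n:=\Big(\frac{\delta_n}{1+\|v_{n+1}\|}\Big)^{1/2},\qquad\zeta_n:=J_{\eta_nT}x_{n+1}\in Z_{\rho/\eta_n}.$$

Then $\eta_n(1+\|v_{n+1}\|)=\delta_n/\eta_n\to0$, and (2.21) gives $\|x_{n+1}-\zeta_n\|\to0$. The orbit of $\zeta_n$ stays in $Z_{\rho/\eta_n}$, so (2.12) at the index $n+1$ yields

$$\ell^2\le\ell^2_{\rho/\eta_n}\le C\Big(\|x_{n+1}-\zeta_n\|^2+\|\Delta_{n+1}\|^2+(1+\rho/\eta_n)^2\delta_n^2\Big)\longrightarrow0.\qquad☐$$

The decomposition leads to necessary and sufficient conditions for convergence. Recall that runs may start at any index.

**Theorem 2.10.** *Assume* (H$_1$), (U$_1$) *and* (U$_2$).

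(i) *All runs converge weakly if and only if all orbits of (1.2) converge weakly.*

(ii) *The averages of all runs converge strongly if and only if the means $t^{-1}\int_0^tS(s)\xi\,ds$ of all orbits converge strongly.*

(iii) *If all runs converge strongly, then so do all orbits. The converse holds in each of the cases* (a), (b), (c) *of Theorem 2.9.*

*Whenever a run or its averages converge, the limit is a zero of $T$.*

*Proof.* To a bounded sequence $(q_n)$ we attach three oscillations: the numbers

$$\limsup_{m,n\to\infty}\|q_m-q_n\|\qquad\text{and}\qquad\sup_{\|e\|\le1}\ \limsup_{m,n\to\infty}|\langle e,q_m-q_n\rangle|,$$

and the first of these numbers computed for the averages of $(q_n)$. They vanish exactly when the sequence converges strongly, weakly, or strongly in average, respectively. We define them in the same way for bounded curves.

Suppose that $\sup_{n\ge k}\|q_n-S(t_n-t_k)\xi\|\le\epsilon$ with $\xi\in\operatorname{Dom}T$. This orbit is bounded and Lipschitz continuous, and $s_n\to0$. Hence each oscillation of $(q_n)$ differs from that of the orbit by at most $2\epsilon$.

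It follows that every almost-orbit has each of the three convergence properties that all orbits have. Theorem 2.9 then gives the implications from orbits to runs.

Conversely, let $\xi\in\operatorname{Dom}T$, and choose $\rho$ and $R$ with $\xi\in Z_R$. By (2.12), the run with $x_{N-1}=x_N=\xi$ satisfies

$$\sup_{n\ge N}\|x_n-S(t_n-t_N)\xi\|^2\le C\sum_{k\ge N}\big[R'^2\lambda_k^2+\bar G_k(R'/\varepsilon)\big].$$

The right-hand side tends to zero as $N\to\infty$. Thus an oscillation that vanishes for all runs vanishes for the orbit of $\xi$. Nonexpansiveness extends this to $\xi\in\overline{\operatorname{Dom}T}$.

The last assertion follows from Proposition 2.6(iii). ☐

**Corollary 2.11.** *Under* (H$_1$), (U$_1$) *and* (U$_2$), *the following statements hold for every run.*

(i) *If $T$ is demipositive, then $(x_n)$ converges weakly to a zero of $T$.*

(ii) *If $x\mapsto T(z+x)$ is odd for some $z\in\mathcal H$, then $(z_n)$ converges strongly to a zero of $T$.*

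*If $\operatorname{Gr}A$ is an affine subspace and $D$ and $B$ are affine, then* (H$_1$) *and* (H$_2$) *alone imply that $(z_n)$ converges strongly to a zero of $T$.*

*Proof.* Statements (i) and (ii) follow from Theorems 1.1 and 2.10. For affine data, Lemma 2.4 provides (U$_1$) and (U$_2$). Moreover, $\operatorname{Gr}T$ is an affine subspace containing $(z,0)$ for any zero $z$, so (ii) applies. ☐

We close the section by showing that both uniformity assumptions are needed in Theorems 2.9(iii) and 2.10(iii).

**Example 2.12.** Take any $(\lambda_n)$ satisfying (C$_1$), with $\alpha_n=0$ and $D=0$. Regard $Y=L^2((0,1);\mathbb C)$ as a real Hilbert space and consider the bounded skew operator $(\Omega y)(\tau)=i\tau y(\tau)$. Let $y_1\equiv1$ and $y_{n+1}=J_{\lambda_n\Omega}y_n$. Since $(\lambda_n)\in\ell^2$, the functions

$$e^{it_n\tau}y_n(\tau)=\prod_{k<n}\frac{e^{i\lambda_k\tau}}{1+i\lambda_k\tau}$$

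converge uniformly to a function without zeros. Thus $\|y_n\|$ decreases to some $\varrho\in(0,1]$, while $y_n\rightharpoonup0$ by the Riemann–Lebesgue lemma.

Let $K\subseteq Y$ be compact, convex and symmetric, with dense linear span. Then $\sigma_K(q)>0$ for $q\ne0$. Hence, for every $q\in Y$,

$$\langle q,y_n\rangle\le\sigma_K(q)\quad\text{for all sufficiently large }n. \tag{2.22}$$

All orbits of $T_0:=\Omega+N_K$ converge strongly to $0$. Indeed, an orbit has nonincreasing norm and has a strong cluster point $\xi\in K$. The orbit $u$ starting at $\xi$ therefore has constant norm. Writing $-\dot u=\Omega u+p$ with $p\in N_K(u)$, we get $\sigma_K(p)=\langle p,u\rangle=0$, so $p=0$ almost everywhere. Thus $u(t)=e^{-t\Omega}\xi$. This curve tends weakly to zero inside the compact set $K$, which forces $\xi=0$.

(i) *Assumption* (U$_1$) *cannot be omitted.* Let $\mathcal H=Y\times\mathbb R$, $B(y,r)=(0,r)$ and $\beta_n=1/(2\lambda_n)$. Then $M=Y\times\{0\}$, and (C$_3$), (U$_2$) and (c) hold. Define

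$$\mathcal C:=\overline{\operatorname{conv}}\big((K\times\{0\})\cup\{(y_n,2^{-n}):n\ge1\}\big),\qquad A(y,r):=(\Omega y,0)+N_{\mathcal C}(y,r).$$

By (2.22), for each $q\in Y$ there is $\zeta\ge0$ with $\sigma_{\mathcal C}(q,-\zeta)=\sigma_K(q)$. It follows that $\mathcal C\cap M=K\times\{0\}$, and that $(q,-\zeta)\in N_{\mathcal C}(y,0)$ whenever $q\in N_K(y)$. Therefore $N_{\mathcal C}+N_M=N_{K\times\{0\}}$.

So (H$_1$) holds, and the orbits of $T$ are those of $T_0$ with second component zero. They all converge strongly. However, $x_n=(y_n,2^{-n})$ is a run, and it does not converge strongly.

(ii) *Assumption* (U$_2$) *cannot be replaced by* (H$_2$). Let $\mathcal H=Y$, $A=\Omega$, $\beta_n=1/\lambda_n$ and $0<\epsilon<\varrho/2$. Define

$$K_j:=\overline{\operatorname{conv}}\big(K\cup\{y_n:n\ge j\}\big),\qquad h:=\frac\epsilon2\sum_{j\ge1}2^{-j}d_{K_j}^2,\qquad B:=\nabla h.$$

The operator $B$ is $1$-cocoercive, so (C$_3$) holds. By (2.22), for each $p\in Y$ there is $j$ with $\sigma_{K_j}(p)=\sigma_K(p)$. Hence $M=\bigcap_jK_j=K$ and $T=T_0$, and (H$_1$), (U$_1$) and (b) hold.

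For such $p$ and $j$ we have $\langle p,x\rangle-\sigma_M(p)\le\|p\|d_{K_j}(x)$ and $b\ge h\ge\epsilon2^{-j-1}d_{K_j}^2$. By (2.1),

$$G_n(p)\le2^{j-1}\epsilon^{-1}\|p\|^2\lambda_n^2,$$

so (H$_2$) holds as well.

Consider the run with $x_1=y_1$. The maps $J_{\lambda_n\Omega}$ and $\mathrm{Id}-B$ are nonexpansive, and $y_n\in K_j$ for $j\le n$. Therefore

$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+\|By_n\|\le\|x_n-y_n\|+\epsilon2^{-n},$$

and $\|x_n-y_n\|\le\epsilon$ for all $n$. A strong limit of $(x_n)$ would have norm at most $\epsilon$, because $y_n\rightharpoonup0$, and also norm at least $\varrho-\epsilon$. This is impossible.

## 3 Applications to convex bilevel programming

For minimization problems case (a) of Theorem 2.9 always applies, so the remainder vanishes in norm.

**Problem 3.1.** *Let $f\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g,h\colon\mathcal H\to\mathbb R$ be convex and differentiable, with gradients that are Lipschitz continuous with constants $L_g$ and $L_h>0$. Assume that $M:=\arg\min h\neq\varnothing$ and $\min h=0$. Minimize*

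$$F:=f+g+\delta_M.$$

**Hypotheses 3.2.** *We assume that*

(P$_1$) *$\arg\min F\neq\varnothing$ and $\mathbb R_+(\operatorname{Dom}f-M)$ is a closed linear subspace;*

(P$_2$) *for every $R>0$,*

$$\sum_{n\ge1}\lambda_n\beta_n\sup_{p\in\operatorname{Ran}N_M,\ \|p\|\le R}\Big[h^*\Big(\frac p{\beta_n}\Big)-\sigma_M\Big(\frac p{\beta_n}\Big)\Big]<+\infty.$$

For example, (P$_2$) holds if $h\ge c\,d_M^2$ for some $c>0$ and $\sum_n\lambda_n/\beta_n<+\infty$.

**Algorithm 3.3.** *Let the parameters satisfy* (C$_1$)–(C$_3$) *with $\mu=1/L_h$. Choose $N\ge1$ and $x_{N-1},x_N\in\mathcal H$, and for $n\ge N$ put*

$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n-\lambda_n\nabla g(x_n)-\lambda_n\beta_n\nabla h(x_n)+\alpha_n(x_n-x_{n-1})\big).$$

A function is called *inf-compact* if the bounded subsets of its sublevel sets are relatively compact.

**Theorem 3.4.** *Under Hypotheses 3.2, the following statements hold for Algorithm 3.3.*

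(i) *Every run is an almost-orbit of $\dot u\in-\partial F(u)$. In particular, it converges weakly to a minimizer of $F$.*

(ii) *All runs converge strongly if and only if all orbits of this flow converge strongly.*

(iii) *All runs converge strongly if there is $a\in\mathcal H$ with $F(a+x)=F(a-x)$ for all $x\in\mathcal H$. The same holds if $F$ is inf-compact.*

*Proof.* Take $A=\partial f$, $D=\nabla g$ and $B=\nabla h$. By the Baillon–Haddad theorem, $B$ is $1/L_h$-cocoercive. Under (P$_1$), the Attouch–Brézis theorem gives $\partial f+N_M=\partial(f+\delta_M)$; see [8] for both results. Thus $T=\partial F$ and (H$_1$) holds. Lemma 2.4(i) gives (U$_1$).

Convexity of $h$ yields $b\ge h$. By (2.1),

$$G_n(p)\le\lambda_n\beta_n\big[h^*(p/\beta_n)-\sigma_M(p/\beta_n)\big],$$

so (P$_2$) implies (U$_2$). Statements (i) and (ii) now follow from case (a) of Theorem 2.9, Theorem 2.10 and Theorem 1.1(i).

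If $F$ is symmetric about $a$, its orbits converge strongly by Theorem 1.1(ii) and a translation. If $F$ is inf-compact, an orbit starting in $\operatorname{Dom}\partial F$ is relatively compact, since it is bounded and $F$ is nonincreasing along it. Its weak convergence is therefore strong, and nonexpansiveness extends this to all orbits. In both cases (ii) applies. ☐

**Remark 3.5.** Under Hypotheses 3.2, strong convergence of all runs depends only on $F$. It is unaffected by the admissible choice of the penalty function, of the splitting of the objective, or of the parameters. The conditions in (iii) likewise concern only the objective on the feasible set. By comparison, [12, Theorem 3.10] assumes inf-compactness of $f+g$ or of $h$ on the whole space, but does not need the uniform hypotheses.

As an example, let $f=0$, let $g$ be a continuous convex quadratic function, and let $h(x)=\frac12\|\Phi x-q\|^2$, where $\Phi$ is a bounded linear operator whose range is closed and contains $q$. Suppose that $F$ has a minimizer and that $\sum_n\lambda_n/\beta_n<+\infty$. Then Hypotheses 3.2 hold and $F$ is symmetric about each of its minimizers. Every run of Algorithm 3.3 therefore converges strongly, without strong convexity or compactness.

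## References

[1] **F. Alvarez and H. Attouch**. *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping.* Set-Valued Analysis, Vol. 9: 3–11 (2001). The bound $1/3$ in (C$_2$) originates here.

[2] **F. Alvarez and J. Peypouquet**. *Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces.* Discrete and Continuous Dynamical Systems, Vol. 25: 1109–1128 (2009)

[3] **H. Attouch and A. Cabot**. *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators.* Mathematical Programming, Vol. 184: 243–287 (2020)

[4] **H. Attouch, A. Cabot and M.-O. Czarnecki**. *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations.* Transactions of the American Mathematical Society, Vol. 370: 755–790 (2018). This paper treats the continuous-time form of (H$_2$).

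[5] **H. Attouch and M.-O. Czarnecki**. *Asymptotic behavior of coupled dynamical systems with multiscale aspects.* Journal of Differential Equations, Vol. 248: 1315–1344 (2010)

[6] **H. Attouch, M.-O. Czarnecki and J. Peypouquet**. *Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities.* SIAM Journal on Optimization, Vol. 21: 1251–1274 (2011)

[7] **J.-B. Baillon**. *Quelques propriétés de convergence asymptotique pour les semi-groupes de contractions impaires.* Comptes Rendus de l'Académie des Sciences de Paris, Série A, Vol. 283: 75–78 (1976)

[8] **H. H. Bauschke and P. L. Combettes**. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York (2011)

[9] **R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett**. *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics.* arXiv:2505.14389 (2025)

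[10] **R. I. Boţ and E. R. Csetnek**. *Forward-backward and Tseng's type penalty schemes for monotone inclusion problems.* Set-Valued and Variational Analysis, Vol. 22: 313–331 (2014)

[11] **R. I. Boţ, E. R. Csetnek and N. Nimana**. *An inertial proximal-gradient penalization scheme for constrained convex optimization problems.* Vietnam Journal of Mathematics, Vol. 46: 53–71 (2018)

[12] **R. I. Boţ and D.-K. Nguyen**. *A forward-backward penalty scheme with inertial effects for monotone inclusions. Applications to convex bilevel programming.* Preprint, version of January 13, 2018

[13] **H. Brézis**. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam (1973)

[14] **R. E. Bruck**. *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space.* Journal of Functional Analysis, Vol. 18: 15–26 (1975)

[15] **A. Contreras and J. Peypouquet**. *Forward-backward approximation of nonlinear semigroups in finite and infinite horizon.* Communications on Pure and Applied Analysis, Vol. 20: 1893–1906 (2021)

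[16] **M.-O. Czarnecki, N. Noun and J. Peypouquet**. *Splitting forward-backward penalty scheme for constrained variational problems.* arXiv:1408.0974 (2014)

[17] **I. Miyadera and K. Kobayasi**. *On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces.* Nonlinear Analysis, Vol. 6: 349–365 (1982)

[18] **R. H. Nochetto, G. Savaré and C. Verdi**. *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations.* Communications on Pure and Applied Mathematics, Vol. 53: 525–589 (2000)

[19] **G. B. Passty**. *Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing.* Houston Journal of Mathematics, Vol. 7: 103–110 (1981)

[20] **J. Peypouquet and S. Sorin**. *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time.* Journal of Convex Analysis, Vol. 17: 1113–1163 (2010)

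[21] **S. Qu, M. Staudigl and J. Peypouquet**. *Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization.* arXiv:2607.09495 (2026)
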